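# Lipschitz quotient mappings of ℝⁿ, n ≥ 3, that vanish on a hyperplane, and abnormal multipliers of square systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ Lipschitz equations in $n$ unknowns that satisfy Mordukhovich's no-abnormal-multiplier criterion uniformly on $\mathbb R^n$. Equivalently, they are defined by a Lipschitz quotient mapping. For $n\le2$ the solutions are known to be isolated, and Bates, Johnson, Lindenstrauss, Preiss and Schechtman asked whether this holds in every dimension. First, we give a geometric condition that is necessary for a closed set to lie in the solution set of such a system. Then, we prove that it is sufficient when $n=3$. It follows that, for every $n\ge3$, the solution set can contain a hyperplane, and it can have Hausdorff dimension arbitrarily close to $n$. Finally, we show that the componentwise form of the criterion does force local invertibility, and we apply the results to M-stationarity.

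**Keywords.** Constraint qualification, Metric regularity, Lipschitz quotient mapping, Vanishing constraints, Branched covering.

**2020 Mathematics Subject Classification.** 49J53, 26B10, 46B80, 57M12, 90C46.

## 1. Introduction

Achtziger and Kanzow [1] introduced mathematical programs with vanishing constraints. Mokhtavayi, Heydari and Kanzi [14] studied the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad H_i(x)\ge0,\quad G_i(x)H_i(x)\le0,\quad i=1,\dots,m,
$$

with locally Lipschitz data on $\mathbb R^n$. Following Ye [22], they based their optimality conditions on a "no nonzero abnormal multiplier constraint qualification" (NNAMCQ), written with the Mordukhovich subdifferential $\partial$.

If $G_i(\hat x)>0$ for all $i$, the constraints near $\hat x$ are the equations $H(x)=0$. There are then two forms of NNAMCQ:

$$
0\in\sum_i\partial(\lambda_iH_i)(\hat x)\ \Longrightarrow\ \lambda=0, \tag{1.1}
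$$

$$
0\in\partial\langle\lambda,H\rangle(\hat x)\ \Longrightarrow\ \lambda=0. \tag{1.2}
$$

The argument of [14] assumes a componentwise condition of type (1.1) and passes to the joint condition (1.2), which is Mordukhovich's criterion for metric regularity. In [14] the multipliers stand outside $\partial$. We keep them inside, since the rule $\partial(-\varphi)\subseteq-\partial\varphi$ used there fails for $\varphi=-|\cdot|$.

For smooth data and $m=n$, both conditions say that the Jacobian is invertible. A feasible point $\hat x$ is then isolated, so stationarity is trivially sufficient for local optimality. Our aim is to decide whether isolation survives for Lipschitz data.

For (1.2) this is an old question. A Lipschitz map satisfies (1.2) uniformly exactly when it is a *Lipschitz quotient mapping*: the image of every ball contains a ball of proportional radius about the image of its centre. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3] proved that such maps of the plane have finite fibres (see also [10]), and they raised the question for $n\ge3$. The fibres are known to be discrete under each of the following extra assumptions:

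- a Jacobian of constant sign (Martio and Väisälä [13]);
- directional differentiability (Fusek [7]);
- a covering constant sufficiently close to the Lipschitz constant (Maleva [12]).

Csörnyei [5] constructed a Lipschitz quotient mapping $\mathbb R^3\to\mathbb R^2$ that vanishes on a plane. To our knowledge, the case of equal dimensions has remained open.

We answer the question in the negative. Theorems 1 and 2 characterize the closed sets that lie in the zero set of some Lipschitz quotient mapping $\mathbb R^3\to\mathbb R^3$. Theorem 3 gives, for every $n\ge3$, a Lipschitz quotient mapping $\mathbb R^n\to\mathbb R^n$ that vanishes on a hyperplane. In contrast, Theorem 4 shows that (1.1) implies local invertibility when $m=n$.

Open maps of manifolds of dimension at least three with nondiscrete fibres were constructed by Wilson [21] and Walsh [20], without Lipschitz bounds. We use Alexander's device for making a simplicial map sense-preserving [2] and the Nash–Kuiper theorem [11, 15]. Uniform bounds come from repeating finitely many models at all scales, as in the branched coverings of Heinonen and Rickman [9].

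Section 2 collects the preliminaries. Section 3 contains the necessary condition and Section 4 the construction. Section 5 returns to (1.1) and to problem (P).

## 2. Notations and preliminaries

We write $\mathbb B(x,t)$ for the closed Euclidean ball, bd for the boundary and len for the length of a path. The subdifferential $\partial\varphi(x)$ is the set of limits of Fréchet subgradients of $\varphi$ at points tending to $x$. Its calculus is taken from [17]. For a map $H$ we put

$$
\operatorname{asc}(H,x):=\inf_{|v|=1}\ \limsup_{z\to x}\frac{\langle v,H(z)-H(x)\rangle}{|z-x|}.
$$

The following equivalences are standard.

**Lemma 1.** *For a Lipschitz map $H:\mathbb R^n\to\mathbb R^m$ and $c>0$, the following are equivalent:*

(a) *$|\xi|\ge c|\lambda|$ for all $x$, $\lambda$ and $\xi\in\partial\langle\lambda,H\rangle(x)$;*

(b) *$H(\mathbb B(x,t))\supseteq\mathbb B(H(x),ct)$ for all $x$ and $t>0$;*

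(c) *$\operatorname{asc}(H,x)\ge c$ for all $x$.*

*Proof.* Clearly (b) implies (c). Taking $v=-\lambda/|\lambda|$ in (c) gives (a) for Fréchet subgradients, and hence for their limits.

Assume (a). Fix $x,y$ and $0<c'<c$, and let $z$ minimize $|H(\cdot)-y|+c'|\cdot-x|$. If $H(z)\ne y$, the sum and chain rules give a unit vector $\lambda$ and $\xi\in\partial\langle\lambda,H\rangle(z)$ with $|\xi|\le c'$, a contradiction. Thus $H(z)=y$ and $c'|z-x|\le|H(x)-y|$. Letting $c'\uparrow c$ gives (b). □

A Lipschitz map with these properties for some $c>0$ is a *Lipschitz quotient mapping*.

A continuous map $g$ on a compact set is *piecewise bi-Lipschitz* if the set is a finite union of compact sets on each of which $g$ is bi-Lipschitz. There is then an $L$ such that, at every point $x$,

$$
L^{-1}|z-x|\le|g(z)-g(x)|\le L|z-x|\qquad\text{for all $z$ near }x. \tag{2.1}
$$

Suppose that (2.1) holds throughout a set. Then $g$ is $L$-Lipschitz on its convex subsets and changes lengths of rectifiable paths by a factor of at most $L$. Moreover, continuous lifts of unit-speed segments are $L$-Lipschitz.

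**Lemma 2.** *Let $g$ be a Lipschitz map from a neighbourhood of $x\in\mathbb R^3$ to $\mathbb R^3$ that satisfies (2.1) at $x$. Suppose that $\det Dg>0$ a.e., or that $\det Dg<0$ a.e. Then $g(\mathbb B(x,t))\supseteq\mathbb B(g(x),t/L)$ for small $t$. In particular, $\operatorname{asc}(g,x)\ge1/L$.*

*Proof.* The degree of $g$ on $\mathbb B(x,t)$ is defined and constant on $V=\operatorname{int}\mathbb B(g(x),t/L)$. By the degree formula [6], its integral over $V$ equals the integral of $\det Dg$ over $\mathbb B(x,t)\cap g^{-1}(V)$. This is nonzero. □

**Lemma 3.** *Let $e$ be a smooth embedding of a closed round 3-ball into a connected open set $U\subseteq\mathbb R^3$. There is a compactly supported diffeomorphism $k$ of $U$ such that the singular values of $D(k\circ e)$ lie in $(1/2,2)$ on the boundary sphere.*

*Proof.* By the Nash–Kuiper theorem [11, 15], the sphere has a $C^1$ isometric embedding into an arbitrarily small ball in $U$. Approximate it in $C^1$ by a smooth embedding. The image bounds a smooth ball by Alexander's theorem [8], and diffeomorphisms of the 2-sphere extend to the ball [19]. So the embedding extends to an embedding $j$ of the ball.

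By uniqueness of collars, we may arrange that $Dj$ sends unit normals to unit normals. After a reflection, $j$ and $e$ have the same orientation. The disc theorem [16] then gives $k$ with $k\circ e=j$. □

We abbreviate "piecewise linear" to PL. A PL map is *nondegenerate* if it is injective on each simplex of some triangulation. A PL map of oriented 3-manifolds is *positive* if it also preserves orientation on each 3-simplex. We use the following facts about PL 3-balls (see [18]).

- A PL homeomorphism between the boundaries of two balls extends to the balls.
- Two balls glued along a boundary disc form a ball.
- If one ball lies in another and meets its boundary in a disc, the closure of their difference is a ball.
- The double cover of a ball branched along a boundary-parallel arc is a ball.

## 3. Necessary Condition

The relevant geometric condition is familiar from the theory of John domains.

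**Definition 1.** *A nonempty closed set $Z\subseteq\mathbb R^n$ satisfies the carrot condition if there is $b>0$ such that every $x\in\mathbb R^n$ is the initial point of a 1-Lipschitz path $\gamma:[0,\infty)\to\mathbb R^n$ with*

$$
\operatorname{dist}(\gamma(t),Z)\ge bt\qquad\text{for all }t\ge0.
$$

**Theorem 1.** *If a Lipschitz quotient mapping $H:\mathbb R^n\to\mathbb R^m$ vanishes on a nonempty closed set $Z$, then $Z$ satisfies the carrot condition.*

*Proof.* Choose a unit vector $v$ with $H(x)=|H(x)|v$. For $\delta>0$, Lemma 1(b) gives points $x_0=x,x_1,\dots$ with $|x_{j+1}-x_j|\le\delta$ and $H(x_j)=H(x)+cj\delta v$. By the Arzelà–Ascoli theorem, letting $\delta\to0$ gives a 1-Lipschitz path with $H(\gamma(t))=H(x)+ctv$. Hence $\operatorname{dist}(\gamma(t),Z)\ge ct/\operatorname{Lip}H$. □

**Example 1.** A plane in $\mathbb R^3$ satisfies the carrot condition. So does $N\times N\times\mathbb R$, where $N$ is any middle-$\theta$ Cantor set, $0<\theta<1$.

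Indeed, there is $b_0>0$ such that for all $u\in\mathbb R$ and $j\in\mathbb Z$ some $u_j$ satisfies $|u_j-u|\le2^j$ and $\operatorname{dist}(u_j,N)\ge b_02^j$. Given $(u,v,w)$, move from $(u_j,v_j,w)$ to $(u_{j+1},v_{j+1},w)$ during the time interval $[6\cdot2^j,12\cdot2^j]$, changing one coordinate at a time. This gives $b=b_0/12$.

## 4. Sufficient Condition

In this section we prove the converse of Theorem 1 for $m=n=3$.

The map is built by successive corrections. At each stage there is an open set $\Omega$ on which the current map is open only in a coarse sense. We cut $\Omega$ into Whitney cubes and refill each cube with a map that is open except along finitely many fold spheres. Extra sheets, supplied by neighbouring cubes, make the new map coarsely open in a thin neighbourhood of the folds. The constants in that neighbourhood are absolute, so the step can be repeated without loss.

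We begin with the construction of an extra sheet. A *window* is a pair $(B,\Delta)$, where $B\subset\mathbb R^3$ is a closed rectangular box and $\Delta$ is a convex polygon in the interior of one of its faces. With each window we fix a segment $I$ in the relative interior of $\Delta$.

Let $T\subset B$ be a PL ball with $T\cap\operatorname{bd}B=\Delta$. A *slit* is a PL disc in $T$ that meets $\operatorname{bd}T$ exactly in $I$ and has $I$ in its boundary curve. The rest of this curve is a boundary-parallel arc. Let $\pi:\widetilde T\to T$ be the double cover branched along that arc.

The disc $A=\operatorname{cl}(\operatorname{bd}T\setminus\Delta)$ has two disjoint lifts $A^0,A^1$. Glue the ball $\operatorname{cl}(B\setminus T)$ to $\widetilde T$ by identifying $A$ with $A^1$. The result is a PL ball $M$ with a natural map $\Pi:M\to B$. We orient $M$ so that $\Pi$ is positive.

The disc $E=\operatorname{cl}(\operatorname{bd}M\setminus A^0)$ consists of $\operatorname{cl}(\operatorname{bd}B\setminus\Delta)$ and the double cover of $\Delta$ branched at the ends of $I$. Thus $E$ and $\Pi|_E$ do not depend on $T$ or on the slit. Fix a PL homeomorphism $\iota:\Delta\to E$ such that $\Pi\circ\iota$ is the identity on the boundary curve of $\Delta$. We call

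$$
\beta:=\Pi\circ\iota
$$

the *balloon* of the window. It is nondegenerate, and $\beta(\Delta)=\operatorname{bd}B$.

The maps $\iota$ and $(\pi|_{A^0})^{-1}$ together form a homeomorphism $\operatorname{bd}T\to\operatorname{bd}M$. Every PL extension $\chi:T\to M$ preserves orientation, as one sees along $A$. Hence $\Psi=\Pi\circ\chi:T\to B$ is positive, and

$$
\Psi=\beta\ \text{ on }\Delta,\qquad \Psi=\mathrm{id}\ \text{ on }\operatorname{bd}T\setminus\Delta. \tag{4.1}
$$

We fix one standard instance. Put $K=1000$ and

$$
B_0=[-K,K]^3,\qquad T_0=[-\tfrac1{10},\tfrac1{10}]^2\times[1,K].
$$

Let $\Delta_0$ be the top of $T_0$, and take as slit the triangle with vertices $(\pm\frac1{20},0,K)$ and $(0,0,2)$. Fix the resulting $M_0$, $\chi_0$ and $\Psi_0$.

For every $y\in B_0$ there is a polygonal path $\alpha$ in $T_0$ from $(0,0,1)$ to a point of $\Psi_0^{-1}(y)$ with

$$
\operatorname{len}(\Psi_0\circ\alpha)\le|y|+4. \tag{4.2}
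$$

To see this, work in $M_0$. If $y\in T_0$, lift the segment from $(0,0,1)$ to $y$. Otherwise go up to the branch point $(0,0,2)$ and return on the other sheet to $A^1$. Then move along the bottom of $T_0$ to its point nearest to $y$, and go straight to $y$ in $\operatorname{cl}(B_0\setminus T_0)$.

The next lemma says that one sheet can supply arbitrarily many disjoint standard sheets.

**Lemma 4.** *Let $(B,\Delta)$ be a window. Let $\theta_s$ be finitely many orientation-preserving similarities such that the boxes $\theta_s(B_0)$ are disjoint and lie in $\operatorname{int}B$. Let $T_*\subset B$ be a PL ball with*

$$
T_*\cap\operatorname{bd}B=\Delta,\qquad T_*\cap\theta_s(B_0)=\theta_s(\Delta_0)\quad\text{for all }s.
$$

*Put $T=T_*\cup\bigcup_s\theta_s(T_0)$. Then there is a positive PL map $\Psi:T\to B$ that satisfies (4.1) and equals $\theta_s\Psi_0\theta_s^{-1}$ on each $\theta_s(T_0)$.*

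*Proof.* The set $T$ is a ball. The sphere $\operatorname{bd}T_*$ contains $I$ and the corresponding segments in the squares $\theta_s(\Delta_0)$. Take a simple closed PL curve on this sphere containing all these segments, and span it by a properly embedded disc. Trim the disc near the connecting arcs, so that it meets $\operatorname{bd}T_*$ only in the segments. Adding the standard slits of the $\theta_s(T_0)$ gives a slit of $T$. Form $M$ with this slit.

The set $M_s=\pi^{-1}(\theta_s(T_0))\cup\theta_s(\operatorname{cl}(B_0\setminus T_0))$ is a copy of $M_0$. It meets $\operatorname{bd}M$ exactly in its own disc of type $A^0$. Define $\chi$ on $\operatorname{bd}T$ as above, and on each $\theta_s(T_0)$ as the copy of $\chi_0$. These definitions agree where they overlap.

They give a homeomorphism between the boundaries of the balls $T_*$ and $\operatorname{cl}(M\setminus\bigcup_sM_s)$. Extend it to these balls and put $\Psi=\Pi\circ\chi$. □

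Now we define coarse openness. Let $\Omega\subsetneq\mathbb R^3$ be open, $g:\Omega\to\mathbb R^3$ and $r:\Omega\to(0,\infty)$. Put

$$
d(x)=\operatorname{dist}(x,\mathbb R^3\setminus\Omega),\qquad \mathcal C(x,t)=g(x)+t\,r(x)[-1,1]^3.
$$

**Definition 2.** *For $\Lambda\ge1$, the triple $(\Omega,g,r)$ is $\Lambda$-admissible if the following hold.*

(A1) *The map $g$ is locally $\Lambda$-Lipschitz, and $d/\Lambda\le r\le\Lambda d$.*

(A2) *For every $x\in\Omega$ and $y\in\mathcal C(x,1.03)$ there is a path $\alpha$ in $\Omega$ from $x$ to some $x'$ such that*

$$
\operatorname{len}\alpha\le\Lambda d(x),\qquad d\ge d(x)/\Lambda\ \text{ on }\alpha,\qquad y\in\mathcal C(x',1),\qquad g(\alpha)\subseteq\mathcal C(x',\tfrac14).
$$

The essential point of the following lemma is that $m_0$ and $\Lambda_0$ do not depend on the data.

**Lemma 5.** *There are absolute constants $m_0$ and $\Lambda_0$ with the following property. Let $Q$ be a cube with centre $o$, and let $\gamma:\operatorname{bd}Q\to\mathbb R^3$ be a nondegenerate PL map. Let $P_i$ be finitely many disjoint triangles in the interiors of faces of $Q$, and let $(B_i,\Delta_i)$ be windows with balloons $\beta_i$. Put $O=\bigcup_i\operatorname{int}B_i$, and assume the following.*

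(F1) *The boxes have a common interior point, each box occurs at least $m_0$ times in the list, and $\gamma(\operatorname{bd}Q)\subset O$.*

(F2) *The map $\gamma$ sends $P_i$ affinely onto $\Delta_i$, and its affine extensions sending $o$ into $\operatorname{int}B_i$ preserve orientation.*

*Then there are a piecewise bi-Lipschitz map $g:Q\to\bigcup_iB_i$, a possibly empty open set $\Omega$ with $\operatorname{cl}\Omega\subset\operatorname{int}Q$, and a function $r$ such that:*

(i) *$g=\beta_i\circ\gamma$ on $P_i$, and $g=\gamma$ on the rest of $\operatorname{bd}Q$;*

(ii) *near each point of $Q\setminus\Omega$, $\det Dg$ has a constant nonzero sign a.e., and this sign is positive near $\operatorname{bd}Q$;*

(iii) *$(\Omega,g,r)$ is $\Lambda_0$-admissible, and $\mathcal C(x,2)\subset O$ for all $x\in\Omega$.*

*Proof.* **Step 1. An extension whose folds map onto round spheres.** Choose a generic point $p\in\bigcap_i\operatorname{int}B_i$. Let $\phi:Q\to O$ be the cone extension of $\gamma$ with $\phi(o)=p$. It is nondegenerate, and it is positive on the cones over the $P_i$.

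Choose $\eta>0$ so that $p$ is farther than $2\eta$ from the complement of every $B_i$, and each point of $\phi(Q)$ is farther than $2\eta$ from the complement of some $B_i$. Subdivide the cone triangulation until $\operatorname{diam}\phi(\sigma)<\eta/10$ for every 3-simplex $\sigma$.

Call $\sigma$ *negative* if $\phi$ reverses orientation on it. For such $\sigma$, let $y_\sigma$ be the image of its barycentre. Let $S_\sigma$ be a sphere about $y_\sigma$ of radius $a_\sigma\in(\eta/4,\eta/2)$. Choosing the radii one at a time, and avoiding finitely many values each time, we arrange that no four of these spheres have a common point.

On the other simplices put $g_0=\phi$. On a negative simplex we use a version of Alexander's device. Take $y_\sigma$ as origin and write $a=a_\sigma$. For unit vectors $u$ define

$$
\Phi_\sigma(tu)=\min(t,2a-t)\,u,\qquad 0\le t\le4a/3.
$$

Let $t_uu$ be the boundary point of $\phi(\sigma)$ in the direction $u$, so that $t_u<a/2$. Choose $\lambda>0$ with $2\lambda a<\min_ut_u$. Define $\psi(tu)=\mu_u(t)u$ on $\phi(\sigma)$, where $\mu_u$ is piecewise linear with nodes

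$$
(0,0),\qquad(\lambda a,a),\qquad(4\lambda a/3,\,2a/3),\qquad(t_u,t_u).
$$

Then $\psi$ is the identity on $\operatorname{bd}\phi(\sigma)$, and $\psi(\lambda w)=\Phi_\sigma(w)$ for $|w|\le4a/3$. On the part $t\ge\lambda a$, it is an orientation-reversing bi-Lipschitz embedding.

Apply Lemma 3 in $\operatorname{int}\sigma$ to the embedding $w\mapsto(\phi|_\sigma)^{-1}(\lambda w)$ of $\mathbb B(0,a)$. With the resulting $k$, put

$$
g_0=\psi\circ\phi\circ k^{-1}\ \text{ on }\sigma,\qquad e_\sigma(w)=k\big((\phi|_\sigma)^{-1}(\lambda w)\big)\quad(|w|\le4a/3).
$$

Thus $g_0\circ e_\sigma=\Phi_\sigma$. The *depth* of $e_\sigma(w)$ is $|w|-a$, and points outside all these balls have depth $+\infty$. The points of $\sigma$ of depth $0$ form its *fold*, and those of depth at most $0$ form its *core*. Fix $0<\tau<\eta/12$ so that the singular values of every $De_\sigma$ lie in $[1/2,2]$ where $|\text{depth}|\le\tau$.

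The map $g_0:Q\to O$ is piecewise bi-Lipschitz and extends $\gamma$. Its Jacobian is negative a.e. in the cores and positive a.e. outside them. In $\operatorname{int}Q$, away from the cores and the edges of the triangulation, $g_0$ is locally bi-Lipschitz. Indeed, near an interior point of a face, it sends the two sides to opposite sides of a plane. Also, $\phi(\sigma)\cup g_0(\sigma)$ has diameter less than $\eta$ for every $\sigma$.

Say that $i$ *serves* a negative simplex $\sigma$ if $\operatorname{dist}(y_\sigma,\mathbb R^3\setminus B_i)>2\eta$. At least $m_0$ indices serve each $\sigma$. The open set

$$
U_i=\{x\in\operatorname{int}Q:\ \operatorname{dist}(\phi(x),\mathbb R^3\setminus B_i)>2\eta\}
$$

is star-shaped about $o$. Add to it the interiors of all simplices that it meets, and the interior of the cone over $P_i$. The resulting open set is connected, and $g_0$ maps it into $\operatorname{int}B_i$. It stays connected when we remove the edges and the disjoint smooth balls of depth at most $\tau/2$ that it contains.

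So, whenever $i$ serves $\sigma$, we can fix a path from the surface of depth $\tau/2$ in $\sigma$ to the relative interior of $P_i$. It avoids the edges, has depth at least $\tau/2$, and arrives through the cone over $P_i$. Except at its endpoint, it lies in $\operatorname{int}Q$ and its image lies in $\operatorname{int}B_i$.

**Step 2. Sites.** From now on, $h>0$ is sufficiently small in terms of everything chosen so far. In each $S_\sigma$ choose a maximal $h$-separated set, whose points we call the *sites* of $\sigma$. Sites of different simplices are regarded as different.

For a site $s$, let $\theta_s$ be an orientation-preserving similarity of ratio $h$ that sends $0$ to $s$ and the positive third axis along the inward radius. The *column* $\theta_s(T_0)$ lies within $h/5$ of that radius. Its point $\theta_s(u)$ lies inside $S_\sigma$, at distance $u_3h+O(h^2)$ from it. Hence the columns of one sphere are disjoint. Each lifts under $g_0$ to a set $T'_s\subset\sigma$ of depth between $h/2$ and $(K+1)h$.

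By compactness, a ball of radius $20Kh$ meets at most three of the spheres. It therefore contains at most $m_0:=3(40K+1)^3$ sites. We can thus assign, one site at a time, an index $i(s)$ serving the simplex of $s$, so that different sites with the same index are more than $20Kh$ apart.

Since $\theta_s(B_0)\subset\mathbb B(s,2Kh)$, the boxes $\theta_s(B_0)$ with $i(s)=i$ are disjoint. They lie in $B_i$, at distance greater than $\eta$ from its boundary.

**Step 3. Attaching the sheets.** Let $s$ be a site of $\sigma$, and put $i=i(s)$. Start at the centre of the top of $T'_s$ and follow the lifted radius to depth $\tau/2$. Continue along the surface of that depth, and then along the path to $P_i$ fixed in Step 1.

Suppose that at a point $x$ of this path, other than the first, $g_0(x)\in\theta_t(B_0)$ for a site $t$ with $i(t)=i$. We claim that $\mathbb B(t,3Kh)$ lifts homeomorphically to a neighbourhood of $x$ of depth greater than $(K+2)h$. On the radial part we have $t\ne s$, so $x$ has depth at least $18Kh$, and the claim follows. On the remaining part it holds for small $h$, because $x$ ranges over a compact set, independent of $h$, near which $g_0$ is a local homeomorphism.

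We make detours inside these lifted balls. After its first point, the image of the path then avoids all boxes $\theta_t(B_0)$ with $i(t)=i$.

Now perturb the paths, keeping their initial radial segments up to depth $(K+2)h$. By general position in dimension three, they become disjoint arcs with polygonal images, and $g_0$ is injective on the union of the arcs belonging to any one index.

For each $i$, place a flat pyramid on each square $\theta_s(\Delta_0)$ with $i(s)=i$, outside $\theta_s(B_0)$. Place another on $\Delta_i$, inside the image of the cone over $P_i$. Join these pyramids by thin PL tubes along the images of the arcs. This gives a ball $T_*$ as in Lemma 4. Let $T^i$ and $\Psi^i$ be the ball and the map provided by that lemma.

If the pyramids and tubes are thin enough, the balls $T^i$ have pairwise disjoint lifts $\widehat T^i\subset Q$, and $g_0:\widehat T^i\to T^i$ is bi-Lipschitz. Moreover, $\widehat T^i\cap\operatorname{bd}Q=P_i$, and outside the sets $T'_s$ these lifts have depth greater than $(K-1)h$. Define

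$$
g=\Psi^i\circ g_0\ \text{ on }\widehat T^i,\qquad g=g_0\ \text{ elsewhere}.
$$

By (4.1), $g$ is continuous and satisfies (i). It is piecewise bi-Lipschitz, and its Jacobian has the same sign as that of $g_0$.

**Step 4. Admissibility.** Put

$$
\Omega=\{|\text{depth}|<(K-1)h\}\cup\bigcup_s\operatorname{int}T'_s .
$$

This set contains the folds, which proves (ii).

In $\Omega\cap\sigma$ we have $g=e_\sigma^{-1}$ at nonpositive depth. At positive depth, $g$ is the diffeomorphism $\Phi_\sigma\circ e_\sigma^{-1}$ followed by a positive PL map. That PL map equals $\theta_s\Psi_0\theta_s^{-1}$ on the columns of $\sigma$ and is the identity elsewhere. By the choice of $\tau$, (2.1) therefore holds throughout $\Omega$ with an *absolute* constant $L_0$.

Let $\rho(x)$ be the infimum of $\operatorname{len}(g\circ\alpha)$ over rectifiable paths that run in $\Omega$ from $x$ to $\operatorname{bd}\Omega$. Then $d/L_0\le\rho\le L_0d$. Along any path $\alpha$ in $\Omega$, the function $\rho$ changes by at most $\operatorname{len}(g\circ\alpha)$. We claim that

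$$
\rho=(K-1)h\quad\text{on the folds}. \tag{4.3}
$$

A radial path into the core gives the upper bound. For the lower bound, let $z$ be the endpoint of a path starting on the fold of $\sigma$. If $z$ is not on the top of some $T'_s$, then $g(z)=g_0(z)$ is at distance at least $(K-1)h$ from $S_\sigma$.

If $z$ is on the top of $T'_s$, then $g(z)\in\operatorname{bd}\theta_s(B_0)$. The path first enters $T'_s$ through its side or bottom, at a point with image $\theta_s(u)$, where $u\in T_0$. This image is at distance at least $(u_3-1)h$ from $S_\sigma$ and at distance $(K-u_3)h$ from $\operatorname{bd}\theta_s(B_0)$. This proves (4.3).

Put $r=\rho/10$. Fix $x\in\Omega$ and $y\in\mathcal C(x,1.03)$, and write $r$ for $r(x)$. Let

$$
y'=g(x)+\tfrac1{20}(y-g(x)),
$$

so that $|y'-g(x)|\le r/10$. We shall find a rectifiable path $\alpha$ from $x$ to some $x'$ with

$$
g(x')=y',\qquad\operatorname{len}(g\circ\alpha)\le r/5. \tag{4.4}
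$$

A path with this length bound cannot reach $\operatorname{bd}\Omega$, since $r/5<\rho(x)$.

Off the folds, segments lift locally under $g$. Indeed, a positive PL map is open by Lemma 2, and it is conical near each point. Lifts are $L_0$-Lipschitz. So a maximal lift of $[g(x),y']$ starting at $x$ either is complete, which gives (4.4), or reaches a point $x_1$ of a fold.

In the second case, (4.3) gives $|10r-(K-1)h|\le r/10$. Hence $80h\le r\le Kh$. Choose a site $s$ of that fold with $|s-g(x_1)|\le h$, and note that $y'\in\theta_s(B_0)$. Move along the fold to the point over $s$, then radially to the bottom of $T'_s$, and then use (4.2). The image of the whole path has length at most

$$
|g(x_1)-g(x)|+2h+h+|y'-s|+4h\le r/10+8h\le r/5.
$$

This proves (4.4).

It follows that $r(x')\ge0.98r$. Also $|y-y'|_\infty\le0.95\cdot1.03\,r<0.98r$, and $r/5<r(x')/4$. Thus $y\in\mathcal C(x',1)$ and $g(\alpha)\subseteq\mathcal C(x',\frac14)$. Furthermore, $\rho\ge\rho(x)/2$ on $\alpha$, and $\operatorname{len}\alpha\le L_0r/5$. So (A1) and (A2) hold with $\Lambda_0=10L_0^2$.

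Finally, $r=O(h)$ on $\Omega$, and $g(\Omega)$ lies within $2Kh$ of the spheres $S_\sigma$. Hence $\mathcal C(x,2)\subset O$ for small $h$. □

The next lemma is the inductive step. For a compact set $Y$ we write $\mathsf h_Y(v)=\max_{y\in Y}\langle v,y\rangle$.

**Lemma 6.** *For each $\Lambda$ there is a constant $L$ with the following property. Let $(\Omega,g,r)$ be $\Lambda$-admissible. Then $\Omega$ has a locally finite decomposition into closed cubes $Q$, with $\operatorname{diam}Q\le d/2$ on $Q$, and there is a locally $L$-Lipschitz map $g^+:\Omega\to\mathbb R^3$. For each $Q$ there are a compact set $Y_Q$ and a $\Lambda_0$-admissible triple $(\Omega_Q,g^+,r_Q)$ with $\operatorname{cl}\Omega_Q\subset\operatorname{int}Q$. They satisfy:*

(a) *$\operatorname{asc}(g^+,x)\ge1/L$ for $x\in\Omega\setminus\bigcup_Q\Omega_Q$;*

(b) *$\bigcup_{x\in Q}\mathcal C(x,1)\subseteq Y_Q\subseteq\bigcup_{x\in\Omega}\mathcal C(x,2)$, and $\operatorname{diam}Y_Q\le L\operatorname{diam}Q$;*

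(c) *$Y_Q$ contains $g^+(Q)$ and all the cubes $\mathcal C(x,2)$ of the triple $(\Omega_Q,g^+,r_Q)$;*

(d) *for every unit vector $v$, some $z\in\operatorname{bd}Q$ satisfies $\langle v,g^+(z)\rangle=\mathsf h_{Y_Q}(v)$;*

(e) *for every unit vector $v$, some cube $Q'$ of the decomposition satisfies*

$$
\operatorname{diam}(Q\cup Q')\le L\operatorname{diam}Q,\qquad \mathsf h_{Y_{Q'}}(v)\ge\mathsf h_{Y_Q}(v)+L^{-1}\operatorname{diam}Q.
$$

*Proof.* Here "bounded" and "comparable" refer to constants that depend only on $\Lambda$. Multiples of a cube are taken about its centre.

**Step 1. Deliveries.** Put $\delta=10^{-3}\Lambda^{-4}$, and take the maximal dyadic cubes with $\operatorname{diam}Q\le\delta\min_Qd$. Then

$$
\delta d/4\le\operatorname{diam}Q\le\delta d\quad\text{on }Q.
$$

In particular, the side lengths $\ell(Q)$ of touching cubes differ by a factor of at most 4. A two-dimensional intersection of two cubes is called a *wall*. It is a face of the smaller cube.

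For each $Q$ and $x\in Q$, choose an axis-parallel cube $R_Q(x)$ with centre in $\ell(Q)\mathbb Z^3$ and half-side in $\ell(Q)\mathbb Z$ such that

$$
\mathcal C(x,1.01)\subseteq R_Q(x)\subseteq\mathcal C(x,1.02).
$$

This is possible because $\ell(Q)\le r(x)/1000$. By (A1), boundedly many such cubes occur for each $Q$.

Consider a path $\alpha$ from $x$ to $x'$ as in (A2). On it, $d(x)/\Lambda\le d\le2\Lambda d(x)$, so it meets boundedly many cubes. On these cubes, and on those touching them, the values of $g$ lie within $10\delta\Lambda^2d(x)\le r(x')/100$ of $g(\alpha)$. Hence, if $x'\in Q'$, these values lie in $\frac13R_{Q'}(x')$.

Consequently there is a bounded $J$ with the following property. Any $Q'\ni x'$ can be joined to any $Q\ni x$ by a chain of such cubes, with between 1 and $J$ steps, in which consecutive cubes share a wall. If $Q'=Q$, we go to a neighbour and back. Fix a power of two $\varepsilon\le1/(500J)$.

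A *delivery* is a tuple $(R;Q_0,\dots,Q_j)$ with $1\le j\le J$ such that:

- $R=R_{Q_0}(x)$ for some $x\in Q_0$;
- consecutive cubes share a wall;
- $g(Q_t)\subseteq\frac13R$ for $t=0,\dots,j$.

We say that it carries the cube $(1-j\varepsilon)R$ *out of* $Q_{j-1}$ and *into* $Q_j$. Each wall carries boundedly many deliveries, and the carried cubes are comparable to the wall in size.

Let $Y_Q$ be the union of the cubes carried into $Q$, and $O_Q$ the union of their interiors. The interior of $(1-j\varepsilon)R_{Q'}(x')$ contains $\mathcal C(x',1)$. So (A2) gives

$$
\mathcal C(x,1.03)\subset O_Q\qquad\text{for all }x\in Q. \tag{4.5}
$$

This proves (b). It also shows that

$$
\text{every cube carried out of $Q$ lies in }O_Q. \tag{4.6}
$$

For $j=1$, use (4.5). For $j\ge2$, use the delivery obtained by deleting $Q_j$.

To prove (e), note that $\mathsf h_{Y_Q}(v)$ is attained in a cube contained in $\mathcal C(x,1.02)$, where $x$ lies in the first cube $Q_0$ of a delivery into $Q$. By (4.5), $\mathsf h_{Y_{Q_0}}(v)\ge\mathsf h_{Y_Q}(v)+r(x)/100$. Take $Q'=Q_0$.

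**Step 2. The map on the walls.** To a carried cube $D=y+[-t,t]^3$ we attach two windows. Their boxes are

$$
D^\pm=\{z\in D:\ \pm(z_3-y_3)\le t/2\}.
$$

Their polygons are the triangles $\Delta^\pm\subset\operatorname{int}D$ with vertices $y+\frac t2(0,0,\pm1)$, $y+\frac t2(1,0,\pm1)$ and $y+\frac t2(0,1,\pm1)$. Their balloons are obtained from two fixed ones by translation and dilation. The interiors of $D^+$ and $D^-$ cover $\operatorname{int}D$. Both interiors contain $g(Q)$ if $D$ is carried into or out of $Q$.

Triangulate each wall, using as boundary vertices the corners of cubes that lie on its boundary. These triangulations fit together. Choose them from finitely many patterns, up to translation and dilation. Make them fine enough that each delivery through the wall can be given $2m_0$ triangles in the interior of the wall, called *ports*. We require that the ports be disjoint and that no edge join two of them.

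We define a map $\gamma$ on the union of the walls, affine on each triangle. For each delivery, send $m_0$ of its ports onto $\Delta^+$ and the other $m_0$ onto $\Delta^-$. Order the vertices so that (F2) holds in the receiving cube.

At each remaining vertex $z$, choose a value near $g(z)$ in a dyadic lattice whose mesh is a small fixed multiple of the local side length. The value must lie in the interior of every cube carried into or out of a cube containing $z$. Choose these values successively, so that all triangles are mapped nondegenerately. At each choice only boundedly many points and lines are forbidden, so a multiple depending only on $\Lambda$ suffices.

On $\operatorname{bd}Q$, let $\gamma_Q$ equal $\beta\circ\gamma$ on the ports of deliveries out of $Q$, where $\beta$ is the relevant balloon. Let $\gamma_Q$ equal $\gamma$ elsewhere. The image of each triangle lies either in the interior of a cube carried into $Q$, or in a cube carried out of $Q$. By (4.6), $\gamma_Q(\operatorname{bd}Q)\subset O_Q$.

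Thus $\gamma_Q$, with the ports and windows of the deliveries into $Q$, satisfies the hypotheses of Lemma 5.

**Step 3. Finitely many models.** Translate a corner of $Q$ and its image under $\gamma$ to the origins. Then dilate both domain and target by $1/\ell(Q)$. The data for Lemma 5 are now determined by finitely many wall patterns, the two fixed balloons, and boundedly many points in a bounded part of a fixed lattice. So they belong to a finite list that depends only on $\Lambda$.

Apply Lemma 5 once to each member of the list, and transport the results back. Admissibility is invariant under this transport. This defines $g^+|_Q$, $\Omega_Q$ and $r_Q$.

The maps on adjacent cubes agree, since both equal $\beta\circ\gamma$ on all ports and $\gamma$ elsewhere on the walls. As the list is finite, (2.1) holds for $g^+$ throughout $\Omega$ with a bounded constant. Lemma 5(ii) and Lemma 2 give (a), including at points of the walls. Property (c) follows from Lemma 5. Finally, (d) holds because each balloon maps onto the boundary of its box. □

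**Theorem 2.** *If a nonempty closed set $Z\subset\mathbb R^3$ satisfies the carrot condition, then some Lipschitz quotient mapping $H:\mathbb R^3\to\mathbb R^3$ vanishes on $Z$.*

*Proof.* Put $\Omega_0=\mathbb R^3\setminus Z$, $g_0\equiv0$ and $r=d$. This triple is admissible. Indeed, given $x\in\Omega_0$, follow the path of Definition 1 until time $2d(x)/b$. Its endpoint $x'$ satisfies $d(x')\ge2d(x)$, and at time $t$ we have

$$
d\ge\max\{d(x)-t,\,bt\}\ge\frac{b}{1+b}\,d(x).
$$

Apply Lemma 6 to this triple, then to each resulting triple, and so on. Let $\Omega_k$ be the union of the disjoint open sets of the triples at stage $k$. The cubes decomposing them are said to have *generation* $k$. Define $g_{k+1}$ to be the corresponding map $g^+$ on each of these sets, and $g_k$ outside $\Omega_k$. All triples after the first are $\Lambda_0$-admissible, so one constant $L$ works at every stage.

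By (b) and (c),

$$
|g_{k+1}-g_k|\le L\operatorname{dist}(\cdot,\mathbb R^3\setminus\Omega_k).
$$

Suppose that $g_k$ is $L$-Lipschitz. Then $g_{k+1}$ is continuous, is locally $L$-Lipschitz in $\Omega_k$, and equals $g_k$ elsewhere. Splitting a segment at its first and last points outside $\Omega_k$ shows that $g_{k+1}$ is $L$-Lipschitz.

A cube $Q'$ of generation $k+1$ lies in a cube $Q$ of generation $k$ and has at most half its diameter. By (b) and (c), $Y_{Q'}\subseteq Y_Q$. Hence $g_k$ converges pointwise to an $L$-Lipschitz map $H$, and

$$
H=g_k\ \text{ outside }\Omega_k,\qquad H(Q)\subseteq Y_Q\ \text{ for every cube }Q.
$$

In particular, $H=0$ on $Z$. The boundary of a cube of generation $k$ lies outside $\Omega_{k+1}$. So (d) gives, for every cube $Q$ and unit vector $v$, a point

$$
z(Q,v)\in\operatorname{bd}Q\qquad\text{with}\qquad\langle v,H(z(Q,v))\rangle=\mathsf h_{Y_Q}(v).
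$$

It remains to verify Lemma 1(c). Fix $x\in\mathbb R^3$ and a unit vector $v$.

*Case 1: $x\in Z$.* For each $t>0$, Definition 1 gives $x_t$ with $|x_t-x|\le t$ and $d(x_t)\ge bt$. Take $Q\ni x_t$ of generation 0, and put $z=z(Q,v)$. Then $|z-x|\le2t$. By (b), $\langle v,H(z)-H(x)\rangle\ge d(x_t)\ge bt$.

*Case 2: $x\in\Omega_k\setminus\Omega_{k+1}$.* Here $H(x)=g_{k+1}(x)$. By (a), there are points $x_j\to x$, $x_j\ne x$, with

$$
\langle v,g_{k+1}(x_j)-H(x)\rangle\ge|x_j-x|/(2L).
$$

If $x_j\notin\Omega_{k+1}$, put $z_j=x_j$. Otherwise put $z_j=z(Q,v)$, where $Q\ni x_j$ has generation $k+1$. In both cases $|z_j-x|\le2|x_j-x|$ and $\langle v,H(z_j)\rangle\ge\langle v,g_{k+1}(x_j)\rangle$. In the second case, the last inequality follows from (b).

*Case 3: $x\in\Omega_k$ for all $k$.* Then $x$ lies in arbitrarily small cubes $Q$. Take $Q'$ from (e), and put $z=z(Q',v)$. Since $H(x)\in Y_Q$,

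$$
\langle v,H(z)-H(x)\rangle\ge L^{-1}\operatorname{diam}Q\ge L^{-2}|z-x|.
$$

Therefore $\operatorname{asc}(H,x)\ge\min\{b/2,\,1/(4L),\,L^{-2}\}$ for every $x$. □

**Theorem 3.** *Let $n\ge3$. There is a Lipschitz quotient mapping $\mathbb R^n\to\mathbb R^n$ that vanishes on the hyperplane $\{x_1=0\}$. For every $s<n$, there is also one whose zero set has Hausdorff dimension greater than $s$.*

*Proof.* By Lemma 1(b), products and compositions of Lipschitz quotient mappings are again such mappings. Theorem 2 gives a Lipschitz quotient mapping $F:\mathbb R^3\to\mathbb R^3$ that vanishes on $\{x_1=0\}$. Let $F_j$ act as $F$ on the coordinates $(x_1,x_j,x_{j+1})$ and fix the others. Then $H=F_{n-1}\circ\dots\circ F_2$ vanishes on $\{x_1=0\}$.

Next, let $F'$ be given by Theorem 2 for the set $N\times N\times\mathbb R$ of Example 1. Then $H\circ(F'\times\mathrm{id})$ vanishes on $N\times N\times\mathbb R^{n-2}$. This set has dimension at least $n-2+2\dim N$, and $\dim N\to1$ as $\theta\to0$. □

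**Remark 1.** The Jacobians of these maps must take both signs on sets of positive measure, since otherwise their fibres would be discrete [13]. The third dimension is needed in Lemma 4, where one branch arc visits all the sites, and in the general position argument of Lemma 5.

## 5. Vanishing Constraints

The componentwise condition (1.1) excludes the behaviour just found.

**Theorem 4.** *Let $H:\mathbb R^n\to\mathbb R^n$ be Lipschitz near $\hat x$ and satisfy (1.1). Then $H$ is a bi-Lipschitz homeomorphism between neighbourhoods of $\hat x$ and $H(\hat x)$.*

*Proof.* Let $\Xi_i$ be the set of limits of gradients of $H_i$ at points tending to $\hat x$. Then $\lambda\Xi_i\subseteq\partial(\lambda H_i)(\hat x)$ for all real $\lambda$. By (1.1), $\det(\xi_1,\dots,\xi_n)\ne0$ on $\Xi_1\times\dots\times\Xi_n$.

Fix $i$ and vectors $\xi_j\in\Xi_j$ for $j\ne i$. Let $v\ne0$ be orthogonal to these vectors. By (1.1), no element of $\partial(\pm H_i)(\hat x)$ is orthogonal to $v$. The same holds at all points of a convex open neighbourhood $U$ of $\hat x$, since these subdifferentials are locally bounded and have closed graphs.

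By Fermat's rule and the sum rule, $H_i$ has no local extremum along an open segment in $U$ parallel to $v$. So $H_i(x+tv)-H_i(x)$ does not vanish on the convex set $\{(x,t):t>0,\ x\in U,\ x+tv\in U\}$. It therefore has constant sign there. Hence $\langle\xi,v\rangle$ has constant sign on $\Xi_i$.

Changing one row at a time, we see that the determinant has constant sign on $\prod_i\Xi_i$. By multilinearity it has the same sign on $\prod_i\operatorname{conv}\Xi_i$. This product contains Clarke's generalized Jacobian of $H$ at $\hat x$, so Clarke's inverse function theorem [4] applies. □

Finally, we explain what the results mean for (P).

**Example 2.** Let $n\ge3$, and let $H$ be the first map of Theorem 3. Consider (P) with $m=n$, $G_i\equiv1$ and $f(x)=x_2$. The feasible set is $H^{-1}(0)$, and (1.2) holds uniformly at every point.

Let $\hat x$ be feasible, and let $A$ be a limit of Jacobians of $H$ at points tending to $\hat x$. Since $A^{\mathsf T}\lambda\in\partial\langle\lambda,H\rangle(\hat x)$ for all $\lambda$, the matrix $A$ is invertible. Solving $A^{\mathsf T}\mu=\nabla f(\hat x)$ gives

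$$
0\in\nabla f(\hat x)+\partial\langle-\mu,H\rangle(\hat x),\qquad 0\in\nabla f(\hat x)-\sum_i\mu_i\,\partial H_i(\hat x).
$$

Thus every feasible point is M-stationary, both in the joint sense and in the sense of [14]. Yet no point of the feasible hyperplane $\{x_1=0\}$ is a local minimizer. Under (1.1), Theorem 4 would make the feasible point isolated, and hence a local minimizer.

## 6. Conclusion

Starting from the constraint qualification of [14], we asked whether a square Lipschitz system without abnormal multipliers has isolated solutions. For the componentwise condition it does, in every dimension. For the joint condition, that is, for metric regularity, isolation fails in every dimension $n\ge3$, even when the condition holds uniformly. In $\mathbb R^3$, a nonempty closed set lies in a fibre of a Lipschitz quotient self-mapping exactly when it satisfies the carrot condition. We have proved this characterization only for $n=3$, and the construction gives no useful numerical value for the ratio of the Lipschitz and covering constants.
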